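\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ep}{\mathcal{E}_{\pi}}
\newcommand{\El}{\mathcal{E}_{\lambda}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\avg}{\frac1K\sum_k}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Variance-Constrained Actor-Critic Revisited:\\
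A Counterexample, a Short Proof of the Corrected Bound,
and a Globally Convergent Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Zhong, Deng, Fang, Yang, Wang and Li asserts that their
variance-constrained actor-critic algorithm (VARAC) approaches the globally
optimal Lagrangian value at the rate $\cO(1/\sqrt K)$. We show that the upper
bound in this theorem is false. On a three-state problem, VARAC with exact
updates stays a constant away from that value for every choice of the stepsize
constants. The cause is a squared term that the original proof discards after
a change of sign. We prove the theorem with this term restored, using one
identity and two telescoping sums. We then remove the term by changing only
the choice of the Fenchel variable, which recovers the claimed global
$\cO(1/\sqrt K)$ rate at the cost of $\cO(K^{5/8})$ additional iterations.
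\end{abstract}

\section{Introduction}

A basic problem in risk-sensitive reinforcement learning is to maximize the
long-run average reward while keeping its long-run variance below a threshold.
Zhong et al.~\cite{Z} write this as a saddle point problem for a function
$\cL(\lambda,\pi,y)$ of a Lagrange multiplier, a policy and a Fenchel variable,
and they propose the neural actor-critic method VARAC to solve it. Let $\cL^*$
be the saddle value and $\cL_k$ the value at the $k$-th iterate. Their main
theorem, titled \emph{Approximate Saddle Point}, asserts that
\begin{equation}\label{eq:claim}
\begin{aligned}
-\cO\Bigl(\frac1{\sqrt K}+\avg(c_k+d_k)\Bigr)
&\le \avg(\cL^*-\cL_k)\\
&\le \cO\Bigl(\frac1{\sqrt K}+\avg c_k
 +\frac1{\sqrt K}\sum_k(\varepsilon_k+\varepsilon_k')\Bigr).
\end{aligned}
\end{equation}
Here $c_k,d_k,\varepsilon_k,\varepsilon_k'$ are estimation and fitting errors,
which are asserted to vanish as the sample size $T$ and the network width $m$
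grow.\footnote{We refer throughout to the six-author arXiv text of \cite{Z}.
We have not examined the journal version.}

Our aim was a simpler proof of \eqref{eq:claim}. We do not prove it as stated,
because its upper bound is false. We prove its lower bound, a corrected upper
bound, and the claimed rate for a modified algorithm.

\subsection{Motivating Example}

Suppose that all rewards are $0$ or $1$. A policy with mean reward $\rho$ then
has variance $\rho(1-\rho)$. When $\rho\ge1/2$, increasing $\rho$ improves both
the mean and the variance, so a local method moves upward whatever the
multiplier is. It may nevertheless happen that the only feasible policies have
$\rho<1/2$. The existence of a saddle point does not exclude this, and accurate
neural networks do not help.

\subsection{Major Contribution}

First, we prove \eqref{eq:claim} with the term $\avg\lambda_k(y_k-\rho^*)^2$
added to the upper bound, where $\rho^*$ is the optimal mean reward
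(Theorem~\ref{thm:main}). The proof works for an arbitrary sequence $y_k$. It
needs no auxiliary ideal policy, no solution of a KL-regularized problem and no
analysis of the $y$-update. A single further argument covers the actor and both
critics (Lemma~\ref{lem:inner}). We use no lemma of \cite{Z}.

Second, we show that the added term cannot be dropped
(Theorem~\ref{thm:counter}). Our examples also contradict the theorems
\emph{Global Convergence} and \emph{Constraint Violation} of \cite{Z}.

Third, we repair the algorithm (Theorem~\ref{thm:global}). The correct Fenchel
variable $\rho^*$ is also the saddle value $\cL^*$, so a few short runs can
estimate it. An accuracy of $K^{-1/4}$ suffices, since the error is squared.

\subsection{Related Work}

The closest work is that of Xia and coauthors. The identity \eqref{eq:square}
is the pseudo-variance identity of \cite{X16}, and it is equivalent to the
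Fenchel formulation of \cite{Xie}. For the variance-penalized objective, policy
iteration with $y$ set to the current mean is only known to reach local optima
\cite{X20}. Xia and Ma \cite{XM} describe these local optima and find the global
one in a known finite model by searching over $y$. The obstruction and the idea
of searching over $y$ are therefore theirs. We have not found in the literature
a counterexample to \eqref{eq:claim}, or our use of the constrained optimal
value as an estimate of $y$.

Our two telescoping sums are the regret bounds for projected gradient descent
\cite{Zin} and exponential weights \cite{FS}. Applying the latter state by state
is due to Even-Dar, Kakade and Mansour \cite{EKM}. See \cite{AKLM,LCYW} for
function approximation, and \cite{DZBJ} for the primal-dual method under linear
constraints, including the argument for constraint violation. Our treatment of
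the critic combines local linearization \cite{CYLW,Gao,FYW} with the Dirichlet
form view of temporal-difference (TD) learning \cite{Oll,LO,TPO}. In particular,
Ollivier \cite{Oll} observed that this form controls errors in advantages.

\head{Paper Organization.} Sections~\ref{sec:back} and~\ref{sec:alg} describe
the problem and the algorithms. Section~\ref{sec:res} contains the results, and
Section~\ref{sec:con} concludes. The proofs about neural networks are in the
appendix.

\head{Notations.} Sums over $k$ run from $0$ to $K-1$. We write $\Pi_C$ for
Euclidean projection onto $C$ and $[x]_+=\max(x,0)$. For functions of $(s,a)$,
the inner product $\la\cdot,\cdot\ra$ and the norm $\|\cdot\|_\infty$ are taken
over $a$ with $s$ fixed. Constants in $\cO(\cdot)$ may depend on the quantities
$M,N,B,\alpha,\beta,\gamma,|\cA|$ introduced below.

\section{Background}\label{sec:back}

\head{Markov Decision Process.} The action space $\cA$ is finite and the reward
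satisfies $|r(s,a)|\le M$. A policy $\pi$ has stationary state distribution
$\nu_\pi$ and stationary state-action distribution $\sigma_\pi=\nu_\pi\pi$.

\head{Average Reward Setting.} Let $\rho(\pi)=\EE_{\sigma_\pi}[r]$,
$\eta(\pi)=\EE_{\sigma_\pi}[r^2]$ and $\Lambda(\pi)=\eta(\pi)-\rho(\pi)^2$.
For $z=(s,a)$, let $z'=(s',a')$ be the next pair under $\pi$, and define
\begin{align*}
\cT^\pi u(z)&=r(z)-\rho(\pi)+\EE[u(z')\mid z],\\
\widehat\cT^\pi u(z)&=r(z)^2-\eta(\pi)+\EE[u(z')\mid z].
\end{align*}
The differential action-value functions are
$Q^\pi(z)=\sum_{t\ge0}\EE[r(z_t)-\rho(\pi)\mid z_0=z]$ and its analogue $W^\pi$
for $r^2$. As in \cite{Z}, they are taken to be well defined and integrable, and
to satisfy the Bellman equations $Q^\pi=\cT^\pi Q^\pi$ and
$W^\pi=\widehat\cT^\pi W^\pi$.

\head{Variance-Constrained Problem.} Given $\alpha>0$, the goal is to maximize
$\rho(\pi)$ subject to $\Lambda(\pi)\le\alpha$.

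\head{Deep Neural Networks.} Each pair $z$ is embedded as a unit vector
$x^{(0)}\in\mathbb R^d$. A network of width $m$ and depth $H$ computes
$x^{(l)}=m^{-1/2}[\Theta_l^\top x^{(l-1)}]_+$ and outputs
$u_\theta(z)=b^\top x^{(H)}$, where $b\in\{\pm1\}^m$ is fixed. The parameter
$\theta=(\Theta_1,\dots,\Theta_H)$ ranges over the convex set $\mathcal B$ in
which each $\Theta_l$ is within Frobenius distance $R$ of its initial value.
The initialization $\theta_0$ in \cite{Z} has independent standard Gaussian
entries, and the signs $b_i$ are independent and uniform. The actor and the two
critics each have their own class $\{u_\theta:\theta\in\mathcal B\}$.

\section{Algorithm}\label{sec:alg}

\subsection{Problem Formulation}

The Lagrangian of \cite{Z} is
$\cL(\lambda,\pi,y)=(1+2\lambda y)\rho(\pi)-\lambda\eta(\pi)-\lambda y^2
+\lambda\alpha$. Completing the square gives
\begin{equation}\label{eq:square}
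\cL(\lambda,\pi,y)=\rho(\pi)-\lambda\bigl(\Lambda(\pi)-\alpha\bigr)
-\lambda\bigl(y-\rho(\pi)\bigr)^2 .
\end{equation}

\subsection{VARAC Algorithm}

Fix $\beta,\gamma,N>0$. A \emph{run of length $K$} uses $h=1/(\beta\sqrt K)$
and the policies $\pi_k\propto\exp(F_k)$, where $F_k=khf_k$ and $f_k$ is the
actor network. It starts from $f_0=0$, so that $\pi_0$ is uniform, and from any
$\lambda_0\in[0,N]$. Write $\nu_k,\sigma_k$ for the stationary distributions of
$\pi_k$.

At step $k$, the run forms the means $\bar\rho_k,\bar\eta_k$ of $r,r^2$ over $T$
samples from $\sigma_k$, fits critics $Q_k,W_k$, and chooses $y_k\in[-M,M]$.
It then computes
\[
v_k=\alpha+2y_k\bar\rho_k-\bar\eta_k-y_k^2,\qquad
g_k=(1+2\lambda_ky_k)Q_k-\lambda_kW_k,
\]
and updates
\begin{equation}\label{eq:update}
\lambda_{k+1}=\Pi_{[0,N]}\Bigl(\lambda_k-\frac{v_k}{2\gamma\sqrt K}\Bigr),
\qquad
f_{k+1}\approx f_k^\sharp:=\frac{kf_k+g_k}{k+1}.
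\end{equation}
A perfect fit gives $F_{k+1}=F_k+hg_k$. \emph{VARAC is the run with
$y_k=\bar\rho_k$.} We write $\cL_k=\cL(\lambda_k,\pi_k,y_k)$. We let $B$ be
$1+2MN+N$ times a uniform bound on the two critic classes, so that $|g_k|\le B$.

Each of the three fits performs $T$ steps of
\begin{equation}\label{eq:sgd}
\theta(t+1)=\Pi_{\mathcal B}\bigl(\theta(t)-T^{-1/2}\delta_t
\nabla u_{\theta(t)}(z_t)\bigr)
\end{equation}
and returns $u_{\bar\theta}$, where $\bar\theta=T^{-1}\sum_{t<T}\theta(t)$.
For $Q_k$, one draws $z_t\sim\sigma_k$ and its successor $z_t'$, and takes
$\delta_t=u_{\theta(t)}(z_t)-r(z_t)+\bar\rho_k-u_{\theta(t)}(z_t')$. For $W_k$,
one replaces $r,\bar\rho_k$ by $r^2,\bar\eta_k$. For the actor, one draws
$z_t\sim\nu_k\pi_0$ and takes $\delta_t=u_{\theta(t)}(z_t)-f_k^\sharp(z_t)$.

\subsection{VARAC with a Pilot Stage}\label{sec:pilot}

Our variant changes only the choice of $y_k$. Let $J=\lceil K^{1/8}\rceil$ and
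$K_0=\lceil\sqrt K\rceil$.
\begin{enumerate}
\item Divide $[-M,M]$ into $J$ equal intervals. For each $j\le J$, perform a run
of length $K_0$ with $y_k$ fixed at the $j$-th midpoint. Let $\ell_j$ be the
average of $\bar\rho_k+\lambda_kv_k$ over this run.
\item Perform a run of length $K$ with $y_k$ fixed at
$\hat y=\Pi_{[-M,M]}(\max_j\ell_j)$, and output its iterates.
\end{enumerate}
The first stage takes $JK_0=\cO(K^{5/8})$ iterations.

\section{Theoretical Results}\label{sec:res}

The following are the three assumptions of \cite{Z}. In the first, we spell out
their requirement that $N$ be large enough.

\begin{assumption}\label{as:saddle}
There is a point $(\lambda^*,\pi^*,y^*)$ with $\lambda^*\in[0,N]$, whose value
$\cL^*$ satisfies $\cL(\lambda^*,\pi,y)\le\cL^*\le\cL(\lambda,\pi^*,y^*)$ for
all $\lambda\ge0$, $\pi$ and $y$.
\end{assumption}

\begin{assumption}\label{as:closed}
For every $\pi$, the operators $\cT^\pi$ and $\widehat\cT^\pi$ map the classes
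of the $Q$-critic and the $W$-critic, respectively, into themselves.
\end{assumption}

\begin{assumption}\label{as:mix}
For every $\pi$, the transition operator of the state chain has norm less than
one on the mean-zero functions in $L^2(\nu_\pi)$.
\end{assumption}

Write $\rho^*=\rho(\pi^*)$ and $\nu^*=\nu_{\pi^*}$. The affine function
$\cL(\cdot,\pi^*,y^*)$ attains its minimum on $[0,\infty)$. Its slope is
therefore nonnegative, and its minimum equals its value at $0$.
By \eqref{eq:square},
\begin{equation}\label{eq:value}
\Lambda(\pi^*)\le\alpha,\qquad \cL^*=\rho^*.
\end{equation}
Every feasible $\pi$ has $\rho(\pi)\le\cL(\lambda^*,\pi,\rho(\pi))\le\rho^*$, so
$\pi^*$ is globally optimal.

We use the following inequality for both \eqref{eq:update} and \eqref{eq:sgd}.
Let $C$ be closed and convex with diameter at most $D$, let $w_0,w\in C$, and let
$w_{t+1}=\Pi_C(w_t-\zeta q_t)$ with $\|q_t\|\le V$. Summing
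$\|w_{t+1}-w\|^2\le\|w_t-w\|^2-2\zeta q_t^\top(w_t-w)+\zeta^2V^2$ gives
\begin{equation}\label{eq:ogd}
\frac1n\sum_{t<n}q_t^\top(w_t-w)\le\frac{D^2}{2\zeta n}+\frac{\zeta V^2}2 .
\end{equation}

\subsection{Estimation and Computation Errors}

Adding a function of $s$ to a critic does not change the exact policy update.
We therefore measure the critics in the seminorm defined by
$|u|_k^2=\EE_{\nu_k}[\mathrm{Var}_{a\sim\pi_k}u(s,a)]$, which is at most the
$L^2(\sigma_k)$ norm. The errors of a run are
\begin{gather*}
c_k=|\bar\rho_k-\rho(\pi_k)|,\qquad d_k=|\bar\eta_k-\eta(\pi_k)|,\\
\epsilon_{k+1}=\|f_{k+1}-f_k^\sharp\|_{L^2(\nu_k\pi_0)},\qquad
\epsilon_k'=|Q_k-Q^{\pi_k}|_k,\qquad \epsilon_k''=|W_k-W^{\pi_k}|_k .
\end{gather*}
Let $\app_k$ be the $L^2(\nu_k\pi_0)$ distance from $f_k^\sharp$ to the actor
class. Choose $D,U,G,\kappa$ such that, for all three networks, $\mathcal B$ has
diameter at most $D$ and, for all inputs and all $\theta,\theta'\in\mathcal B$,
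\[
|u_\theta|\le U,\qquad\|\nabla u_\theta\|\le G,\qquad
|u_{\theta'}-u_\theta-\nabla u_\theta^\top(\theta'-\theta)|\le\kappa .
\]
Then $|\delta_t|\le Z:=2U+B+2M+M^2$. Put $\Xi=(D^2+Z^2G^2)/(2\sqrt T)+Z\kappa$.

\begin{lemma}[Estimation and Computation Errors]\label{lem:inner}
Suppose that each critic class contains its target, $Q^{\pi_k}$ or $W^{\pi_k}$,
up to an additive constant and a $\sigma_k$-null set. This holds under
Assumptions~\ref{as:closed} and~\ref{as:mix}. Suppose also that the sample means
and the three fits use independent batches of i.i.d.\ samples. Then, given the
initial weights, $\EE c_k^2\le M^2/T$, $\EE d_k^2\le M^4/T$, and
\[
\EE\epsilon_{k+1}^2\le4\Xi+2\kappa^2+2\EE\app_k^2,\qquad
\EE(\epsilon_k')^2,\ \EE(\epsilon_k'')^2
\le4\Xi+2\kappa^2+\frac{8U(M+M^2)}{\sqrt T}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:inner}.
\end{proof}

\begin{remark}
To express these bounds through the width, and for no other purpose, we quote the
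linearization estimate from the appendix of \cite{FYW}, which follows \cite{Gao}.
Let $R=\cO(m^{1/2}H^{-6}(\log m)^{-3})$ and
$m=\Omega(d^{3/2}R^{-1}H^{-3/2}\log^{3/2}(m^{1/2}/R))$. With probability at
least $1-\exp(-\Omega(R^{2/3}m^{2/3}H))$ over the Gaussian initialization,
uniformly over unit inputs and $\theta\in\mathcal B$,
\[
\|\nabla u_\theta\|=\cO(H),\qquad
\|\nabla u_\theta-\nabla u_{\theta_0}\|
=\cO\bigl(R^{1/3}m^{-1/6}H^{5/2}\sqrt{\log m}\bigr).
\]
Take a fixed depth, a common width, and radii of order
$R\ge\max(1,\sup|u_{\theta_0}|)$. Then $D,U,Z=\cO(R)$ and
$\kappa=\cO(R^{4/3}m^{-1/6}\sqrt{\log m})$. Apart from $\app_k$, the mean squared
errors are thus $\cO(R^2T^{-1/2}+R^{8/3}m^{-1/6}\log m)$, which is the rate in
\cite{Z} at fixed depth. We keep $\app_k$ because none of the three assumptions
concerns the actor class.
\end{remark}

\subsection{Error Propagation}

Let $\Delta_k=F_{k+1}-F_k$ and
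$\tilde g_k=(1+2\lambda_ky_k)Q^{\pi_k}-\lambda_kW^{\pi_k}$. The fitting errors
enter the analysis only through
\[
\varepsilon_k=\bigl|\EE_{\nu^*}\la\Delta_k-h\tilde g_k,\pi^*-\pi_k\ra\bigr|,
\qquad
\varepsilon_k'=\EE_{\nu^*}\|\Delta_k-hg_k\|_\infty^2 .
\]
In \cite{Z}, these symbols denote upper bounds for the same two quantities.
Let $\mu_k$ be the signed measure $\nu^*(\pi^*-\pi_k)$. Let $\phi_k$ and $\psi_k$
be the $L^2$ norms of its densities with respect to $\nu_k\pi_0$ and $\sigma_k$,
each under that measure, and let $\chi_k=\operatorname{ess\,sup}d\nu^*/d\nu_k$.

\begin{lemma}[Error Propagation]\label{lem:prop}
If $\phi_k,\psi_k,\chi_k$ exist and are finite, then
\[
\varepsilon_k\le(k+1)h\phi_k\epsilon_{k+1}
+h\psi_k\bigl((1+2MN)\epsilon_k'+N\epsilon_k''\bigr),\qquad
\varepsilon_k'\le|\cA|\chi_k(k+1)^2h^2\epsilon_{k+1}^2 .
\]
\end{lemma}
\begin{proof}
We have $\Delta_k-hg_k=(k+1)h(f_{k+1}-f_k^\sharp)$. Integrate this function and
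$h(g_k-\tilde g_k)$ against $\mu_k$. Since $\mu_k$ annihilates functions of $s$,
we may center the critic errors under $\pi_k$, and Cauchy--Schwarz gives the
first bound. The second follows from $\|u\|_\infty^2\le|\cA|\la u^2,\pi_0\ra$.
\end{proof}

This lemma differs from its counterpart in \cite{Z} in two ways. The
$\epsilon$'s are root mean squared errors, as Cauchy--Schwarz requires. Also,
the actor terms account for the change of measure from $\nu_k$ to $\nu^*$.

\subsection{The Corrected Bound for VARAC}

For a run of length $K$, define
\begin{align*}
\El&=\frac{\gamma N^2+(\alpha+4M^2)^2/(4\gamma)}{\sqrt K}
 +\frac NK\sum_k(2Mc_k+d_k),\\
\Ep&=\frac{\beta\log|\cA|+B^2/\beta}{\sqrt K}
 +\frac\beta{\sqrt K}\sum_k(\varepsilon_k+\varepsilon_k'),\qquad
\cD=\avg\lambda_k(y_k-\rho^*)^2 .
\end{align*}

\begin{theorem}[Corrected Saddle Point Bound]\label{thm:main}
Under Assumption~\ref{as:saddle}, every realization of every run, and in
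particular of VARAC, satisfies
\begin{gather}
-\El\le\avg(\cL^*-\cL_k)\le\Ep+\cD,\label{eq:main}\\
0\le\avg\bigl(\cL(\lambda_k,\pi^*,y^*)-\cL(\lambda^*,\pi_k,y_k)\bigr)
\le\El+\Ep+\cD.\label{eq:gap}
\end{gather}
\end{theorem}

\begin{proof}
\textbf{Part 1: the multiplier.} The number $v_k$ is $\alpha$ minus a sample
mean of $(r-y_k)^2$, so $|v_k|\le\alpha+4M^2$. It differs from the slope of the
affine function $\cL(\cdot,\pi_k,y_k)$ by at most $2Mc_k+d_k$. Hence
\eqref{eq:ogd} gives
\begin{equation}\label{eq:dual}
\avg\bigl(\cL_k-\cL(\lambda,\pi_k,y_k)\bigr)\le\El
\qquad\text{for all }\lambda\in[0,N].
\end{equation}

\noindent\textbf{Part 2: the policy.} Integrate the Bellman equation for
$Q^{\pi_k}$ against $\nu^*\pi^*$. The next state again has law $\nu^*$, so
$\rho^*-\rho(\pi_k)=\EE_{\nu^*}\la Q^{\pi_k},\pi^*-\pi_k\ra$. The same holds for
$\eta$ and $W^{\pi_k}$. Therefore
\[
\cL(\lambda_k,\pi^*,y_k)-\cL_k=\EE_{\nu^*}\la\tilde g_k,\pi^*-\pi_k\ra .
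\]
Let $\Phi_k=\EE_{\nu^*}[\log\sum_ae^{F_k(s,a)}-\la F_k,\pi^*\ra]$. Then
$\Phi_k\ge0$ and $\Phi_0=\log|\cA|$. Hoeffding's lemma,
$\log\EE e^X\le\EE X+\frac12\sup X^2$, gives
\begin{align*}
\Phi_{k+1}-\Phi_k
&=\EE_{\nu^*}\bigl[\log\la e^{\Delta_k},\pi_k\ra-\la\Delta_k,\pi^*\ra\bigr]\\
&\le\EE_{\nu^*}\bigl[\la\Delta_k,\pi_k-\pi^*\ra
 +\tfrac12\|\Delta_k\|_\infty^2\bigr]\\
&\le-h\bigl(\cL(\lambda_k,\pi^*,y_k)-\cL_k\bigr)
 +\varepsilon_k+h^2B^2+\varepsilon_k' .
\end{align*}
Summing over $k$ and dividing by $hK$, we obtain
\begin{equation}\label{eq:primal}
\avg\bigl(\cL(\lambda_k,\pi^*,y_k)-\cL_k\bigr)\le\Ep .
\end{equation}

\noindent\textbf{Part 3: the saddle point.} By Assumption~\ref{as:saddle} and
\eqref{eq:square},
\[
\cL(\lambda^*,\pi_k,y_k)\le\cL^*\le\cL(\lambda_k,\pi^*,y^*)
\le\cL(\lambda_k,\pi^*,y_k)+\lambda_k(y_k-\rho^*)^2 .
\]
Subtract $\cL_k$ and average. The left end is then at least $-\El$ by
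\eqref{eq:dual}, and the right end is at most $\Ep+\cD$ by \eqref{eq:primal}.
Both claims follow.
\end{proof}

\begin{remark}[Where $\cD$ is lost]
The lemma \emph{One-Step Descent of $\pi$} in \cite{Z} contains a term whose
$\nu^*$-expectation is $2h\lambda_k(y^*-y_k)(\rho^*-\rho(\pi_k))$. With exact
estimates and $y^*=\rho^*$, this is $+2h\lambda_k(\rho^*-\rho(\pi_k))^2$. When
the performance difference lemma is later applied to this term, the factor
$y^*-y_k$ becomes $y_k-y^*$. The square is then discarded as nonpositive.
\end{remark}

\subsection{Failure of Global Convergence of VARAC}

By \emph{exact VARAC} we mean VARAC with exact means, exact critics and
$f_{k+1}=f_k^\sharp$.

\begin{theorem}[Counterexamples]\label{thm:counter}
There are two finite problems with the following properties, for every
$\lambda_0\in[0,N]$.
\begin{enumerate}
\item[(a)] On the first, for all $\beta,\gamma>0$ and $N>5$, exact VARAC satisfies
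\[
\liminf_{K\to\infty}\avg(\cL^*-\cL_k)\ge0.12\,(N-5).
\]
\item[(b)] The second has a strictly feasible policy. For $\beta=300\gamma$,
$N\ge3$ and all large $K$, exact VARAC satisfies $\rho^*-\rho(\pi_k)>2/3$ for
every $k\le K$.
\end{enumerate}
Both satisfy Assumptions~\ref{as:saddle}--\ref{as:mix}, with critics of depth
one, radius $\sqrt2$, any even width and suitably prescribed initial weights.
Consequently, these assumptions do not imply \eqref{eq:claim} with errors that
vanish as $T,m\to\infty$.
\end{theorem}

\begin{proof}
In both problems the rewards lie in $\{0,1\}$, and the next state is drawn from a
fixed distribution of full support. Thus Assumption~\ref{as:mix} holds, and
$Q^\pi=W^\pi=r-\rho(\pi)$. Lemma~\ref{lem:closed} verifies
Assumption~\ref{as:closed}.

The action matters in only one state. Let $p_k$ be the probability that $\pi_k$
earns reward $1$ there, let $o_k=\log(p_k/(1-p_k))$, and let
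$\rho_k=\rho(\pi_k)$. Exact VARAC is the recursion
\begin{equation}\label{eq:rec}
o_{k+1}=o_k+h\bigl(1+\lambda_k(2\rho_k-1)\bigr),\qquad
\lambda_{k+1}=\Pi_{[0,N]}\Bigl(\lambda_k
+\frac{\rho_k(1-\rho_k)-\alpha}{2\gamma\sqrt K}\Bigr).
\end{equation}

\noindent\textbf{Part 1: proof of (a).} Take three states with probabilities
$0.3$, $0.1$ and $0.6$, and three actions. The reward vectors in these states are
$(0,0,0)$, $(1,1,1)$ and $(0,1,1)$. Let $\alpha=0.09$. The attainable means are
$\rho\in[0.1,0.7]$. Let $\pi^*$ have mean $0.1$, so that $\Lambda(\pi^*)=\alpha$.
By \eqref{eq:square},
\[
\cL(5,\pi,y)\le0.1+5\bigl(\rho(\pi)-0.1\bigr)\bigl(\rho(\pi)-0.7\bigr)
\le0.1=\cL(\lambda,\pi^*,0.1).
\]
Thus $(5,\pi^*,0.1)$ is a saddle point.

The uniform policy has $\rho_0=1/2$. By \eqref{eq:rec}, $\rho_k\ge1/2$ implies
$\rho_{k+1}\ge\rho_k$. Hence $\rho_k\in[0.5,0.7]$ and
$\rho_k(1-\rho_k)-\alpha\ge0.12$ for all $k$. It follows that $\lambda_k=N$ for
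all $k\ge17N\gamma\sqrt K$, and that
\[
\cL^*-\cL_k=0.1-\rho_k+\lambda_k\bigl(\rho_k(1-\rho_k)-\alpha\bigr)
\ge0.12\,(\lambda_k-5).
\]
Averaging over $k$ proves (a).

\medskip\noindent\textbf{Part 2: proof of (b).} Take one state, four actions with
rewards $(1,0,0,0)$, and $\alpha=1/8$. The policy $\pi^*$ that always plays the
first action has variance $0$, and $(0,\pi^*,1)$ is a saddle point. Here
$\rho_k=p_k$ and $p_0=1/4$.

Suppose that $n$ is the first index with $p_n\ge1/3$, and let $j$ be the last
index before $n$ with $p_j\le1/4$. For $j<k<n$ we have
$p_k(1-p_k)-\alpha\ge1/16$, so
$\lambda_{k+1}\ge\min\{N,\lambda_k+1/(32\gamma\sqrt K)\}$. Thus $\lambda_k<3$ for
at most $96\gamma\sqrt K+2$ indices $k\in[j,n)$. Moreover,
$o_{k+1}-o_k\le h(1-\lambda_k/3)$ for all $k<n$. Therefore
\[
0.4<\log(3/2)\le o_n-o_j\le h\bigl(96\gamma\sqrt K+2\bigr)=0.32+2h,
\]
which is impossible once $h\le0.04$.

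\medskip\noindent\textbf{Part 3: inexact updates.} Suppose that \eqref{eq:claim}
held on the first problem, with a constant independent of $K,T,m$ and with
estimation and fitting errors that vanish as $T,m\to\infty$. (The constant in
\cite{Z} depends on the networks only through the radii and initial outputs of
the critics, which are fixed in Lemma~\ref{lem:closed}.) Fix $K$ and take a
sequence of runs along which the errors tend to zero.

We claim that $(\lambda_k,\pi_k)$ converges to the exact iterate for every
$k\le K$. If this holds for $k$, then $\sigma_k$ is eventually bounded below,
because the exact policy has full support. Hence the actor error, and the critic
errors modulo functions of $s$, vanish pointwise. The updates are continuous, so
the claim holds for $k+1$.

All density ratios therefore stay bounded. Thus $\varepsilon_k$ and
$\varepsilon_k'$ tend to zero, whether defined as here or as in \cite{Z}. In the
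limit, exact VARAC satisfies $\avg(\cL^*-\cL_k)\le\cO(1/\sqrt K)$ for all $K$,
which contradicts (a).
\end{proof}

In (b), each summand of the duality gap \eqref{eq:gap} also exceeds $2/3$, and
the choice $N=2M/\xi=16$ of \cite{Z}, with Slater constant $\xi=1/8$, is allowed.
The same limiting argument therefore refutes the theorems \emph{Global
Convergence} and \emph{Constraint Violation}.

\begin{remark}[Gaussian initialization]
Assumption~\ref{as:closed} is a condition on the realized initial weights. We
verify it for prescribed weights, and we do not claim that a Gaussian draw
satisfies it. The failure itself does not depend on this choice.
Lemma~\ref{lem:gauss} shows that, with Gaussian weights, the fits
\eqref{eq:sgd} become exact on both problems as $T,m\to\infty$, on an event of
probability at least $0.9$. By Part~3, the iterates then converge to those in
(a) and (b).
\end{remark}

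\subsection{Global Convergence with a Pilot Stage}

For a run of length $n$, let
$\Err=n^{-1}\sum_{k<n}(c_k+d_k)+n^{-1/2}\sum_{k<n}(\varepsilon_k+\varepsilon_k')$.
Below, $\Err$ refers to the final run of Section~\ref{sec:pilot}, and $\Err_0$ is
the largest value of this quantity among the pilot runs.

\begin{theorem}[Global Convergence]\label{thm:global}
Under Assumption~\ref{as:saddle}, the final run has
$\cD=\cO(1/\sqrt K+\Err_0^2)$. Consequently, both
$\bigl|\avg(\cL^*-\cL_k)\bigr|$ and the duality gap in \eqref{eq:gap} are at most
\[
\Gamma:=\El+\Ep+\cD=\cO\bigl(1/\sqrt K+\Err+\Err_0^2\bigr).
\]
\end{theorem}
\begin{proof}
In each pilot run, $|\bar\rho_k+\lambda_kv_k-\cL_k|\le(1+2MN)c_k+Nd_k$, and both
$\El$ and $\Ep$ are $\cO(K^{-1/4}+\Err_0)$. Recall from \eqref{eq:value} that
$\cL^*=\rho^*$. The lower bound in \eqref{eq:main} gives
\[
\ell_j\le\rho^*+\cO(K^{-1/4}+\Err_0)\qquad\text{for every }j.
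\]
Some midpoint lies within $M/J$ of $\rho^*$, and its run has
$\cD\le NM^2K^{-1/4}$. For that run, the upper bound in \eqref{eq:main} gives
$\ell_j\ge\rho^*-\cO(K^{-1/4}+\Err_0)$. Hence
$|\hat y-\rho^*|=\cO(K^{-1/4}+\Err_0)$. The final run has
$\cD\le N(\hat y-\rho^*)^2$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{corollary}\label{cor:rate}
Suppose in addition that, in all runs, $\phi_k,\psi_k,\chi_k=\cO(1)$,
$\epsilon_{k+1}=\cO(K^{-3/2})$ and
$c_k,d_k,\epsilon_k',\epsilon_k''=\cO(K^{-1/2})$. Then $\Gamma=\cO(1/\sqrt K)$.
\end{corollary}
\begin{proof}
In a run of length $n\le K$, Lemma~\ref{lem:prop} gives
$\varepsilon_k+\varepsilon_k'=\cO((nK)^{-1/2})$. Thus $\Err$ and $\Err_0$ are
$\cO(K^{-1/2})$.
\end{proof}

By Markov's inequality and a union bound, the conditions on the errors hold with
probability at least $1-p$ once the bounds in Lemma~\ref{lem:inner} are
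$\cO(pK^{-4})$.

\subsection{Stronger Results Under Slater Condition}

\begin{theorem}[Optimality and Feasibility]\label{thm:slater}
Under Assumption~\ref{as:saddle}, the final run satisfies
\[
\rho^*-\avg\rho(\pi_k)\le\Gamma,\qquad
(N-\lambda^*)\Bigl[\avg\Lambda(\pi_k)-\alpha\Bigr]_+\le\Gamma .
\]
If some $\bar\pi$ has $\Lambda(\bar\pi)\le\alpha-\xi$ with $\xi>0$, then
$\lambda^*\le2M/\xi$. With $N=4M/\xi$, both gaps are then $\cO(1/\sqrt K)$ in the
setting of Corollary~\ref{cor:rate}.
\end{theorem}
\begin{proof}
Let $X=\rho^*-\avg\rho(\pi_k)$ and $Y=\avg\Lambda(\pi_k)-\alpha$. By
\eqref{eq:square}, \eqref{eq:main} and \eqref{eq:dual}, we have
$X+\lambda Y\le\Gamma$ for all $\lambda\in[0,N]$. Hence $X+N[Y]_+\le\Gamma$.
Averaging $\cL(\lambda^*,\pi_k,\rho(\pi_k))\le\rho^*$ gives
$X\ge-\lambda^*[Y]_+$, and the two bounds follow. Finally,
$\rho(\bar\pi)+\lambda^*\xi\le\cL(\lambda^*,\bar\pi,\rho(\bar\pi))\le\rho^*$.
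\end{proof}

\section{Conclusion}\label{sec:con}

VARAC competes with the optimal policy only at its own values $y_k$ of the
Fenchel variable. The cost is $\avg\lambda_k(y_k-\rho^*)^2$, and setting $y_k$ to
the current mean does not make it vanish. Fixing $y_k$ at a rough estimate of the
optimal value does, and the global rate then follows from the two regret bounds.

\appendix

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

\begin{proof}
Under Assumption~\ref{as:mix}, $(\cT^\pi)^nu$ converges to
$Q^\pi+\EE_{\sigma_\pi}u$ in $L^2(\sigma_\pi)$. Under Assumption~\ref{as:closed},
this sequence stays in the critic class when $u$ belongs to it. The class is
compact in the uniform norm, so it contains the limit up to a null set. The same
argument applies to $W^\pi$. The bounds on $c_k$ and $d_k$ are bounds on the
variance of a sample mean.

Consider any of the three fits. Fix $\theta^\circ\in\mathcal B$ and let
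$e_t=u_{\theta(t)}-u_{\theta^\circ}$. This function is within $\kappa$ of
$\nabla u_{\theta(t)}^\top(\theta(t)-\theta^\circ)$, so \eqref{eq:ogd} gives the
first inequality below. Linearizing at $\bar\theta$ gives the second:
\begin{equation}\label{eq:inner}
\frac1T\sum_{t<T}\delta_te_t(z_t)\le\Xi,\qquad
\Bigl|u_{\bar\theta}-\frac1T\sum_{t<T}u_{\theta(t)}\Bigr|\le\kappa .
\end{equation}
Write $\EE_t$ for expectation given everything before the $t$-th sample of the
fit.

\head{Critics.} Choose $\theta^\circ$ so that $u_{\theta^\circ}-Q^{\pi_k}$ is
constant almost everywhere. By the Bellman equation,
\begin{align*}
\EE_t[\delta_te_t(z_t)]
&=\EE_t\bigl[(e_t(z_t)-e_t(z_t'))e_t(z_t)\bigr]
 +(\bar\rho_k-\rho(\pi_k))\,\EE_te_t(z_t)\\
&\ge\tfrac12\EE_t\bigl[(e_t(z_t)-e_t(z_t'))^2\bigr]-2Uc_k
 \ \ge\ \tfrac12|e_t|_k^2-2Uc_k .
\end{align*}
The first inequality uses that $z_t$ and $z_t'$ have the same law. For the
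second, condition on $(z_t,s_t')$ and bound the mean square below by the variance
in $a_t'$. By \eqref{eq:inner} and convexity,
\[
\EE(\epsilon_k')^2\le\frac2T\sum_{t<T}\EE|e_t|_k^2+2\kappa^2
\le4\Xi+8U\EE c_k+2\kappa^2 ,
\]
and $\EE c_k\le M/\sqrt T$. For $W_k$, replace $c_k$ by $d_k$.

\head{Actor.} Let $u_{\theta^\circ}$ attain the distance $\app_k$, and put
$w=u_{\theta^\circ}-f_k^\sharp$. Then $e_t(z_t)=\delta_t-w(z_t)$, so
$\delta_te_t(z_t)\ge\frac12\delta_t^2-\frac12w(z_t)^2$. Since $\EE_t\delta_t^2$
is the squared $L^2(\nu_k\pi_0)$ distance from $u_{\theta(t)}$ to $f_k^\sharp$,
\eqref{eq:inner} gives
\[
\EE\epsilon_{k+1}^2\le\frac2T\sum_{t<T}\EE\delta_t^2+2\kappa^2
\le4\Xi+2\EE\app_k^2+2\kappa^2 .\qedhere
\]
\end{proof}

\section{Networks for Theorem~\ref{thm:counter}}

Let $x_0,x_1$ be an orthonormal basis of $\mathbb R^2$, and embed $(s,a)$ as
$x_{r(s,a)}$. We use networks of depth one,
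$u_\theta(x)=m^{-1/2}\sum_ib_i[w_i^\top x]_+$, with initial weights $w_i^0$.
We identify a function $u$ with the pair $(u(x_0),u(x_1))$, so that $r=(0,1)$.

\begin{lemma}\label{lem:closed}
Let $m$ be even and $R=\sqrt2$. Give half of the neurons $b_i=1$ and
$w_i^0=-2x_0$, and give the others $b_i=-1$ and $w_i^0=-2x_1$. Then
$u_{\theta_0}=(0,0)$, and Assumption~\ref{as:closed} holds on both problems.
\end{lemma}
\begin{proof}
Since $R<2$, the first group is inactive at $x_0$ and the second at $x_1$
throughout $\mathcal B$. By Cauchy--Schwarz, with equality when the neurons of a
group move equally, the class is exactly
\[
\{(-p,q):p,q\ge0,\ p^2+q^2\le1\}.
\]
For $u$ in this class, $u-r$ takes values in $[-1,0]$. The next pair has law
$\sigma_\pi$ whatever the current pair is. Hence
$\cT^\pi u=\widehat\cT^\pi u=(c,1+c)$ with $c=\EE_{\sigma_\pi}[u-r]\in[-1,0]$.
This pair lies in the class, because $c^2+(1+c)^2\le1$.
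\end{proof}

\begin{lemma}\label{lem:gauss}
On either problem, use the Gaussian initialization and sample as in
Lemma~\ref{lem:inner}. There are radii depending only on $N$, and events of
probability at least $0.9$ for all large $m$, on which the following holds. For
every fixed $K$, the errors $c_k,d_k,\epsilon_{k+1},\epsilon_k',\epsilon_k''$ of
VARAC tend to zero in probability as $T,m\to\infty$.
\end{lemma}
\begin{proof}
For each network we may take $G=1$ and $D=2R$. At an input $x_j$, only neurons
whose activation differs between $\theta$ and $\theta'$ contribute to the
linearization error, and each contributes at most $m^{-1/2}\|w_i-w_i'\|$. For any
$t>0$, there are at most $n_j=\#\{i:|x_j^\top w_i^0|\le t\}+2R^2/t^2$ such
neurons. By Cauchy--Schwarz we may take $\kappa=2R\max_j\sqrt{n_j/m}$. With
$t=m^{-1/3}$, this tends to zero in probability.

Each of the six initial outputs has mean $0$ and variance $1/2$. By Chebyshev's
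inequality, all lie in $[-6,6]$ with probability at least $11/12$. With
probability tending to one, for each network, each $j$ and each sign, at least
$m/5$ neurons have that sign $b_i$ and satisfy $x_j^\top w_i^0>0$. We work on the
intersection of these events, where $|u_\theta|\le6+R$.

Moving such a group of neurons equally along $x_j$ shifts $u(x_j)$ by any amount
$c$ of the given sign. The move has length at most $\sqrt5|c|$ and leaves the
other output unchanged. Since $\sqrt{10}<4$, the class contains every pair
bounded by $R/4-6$.

Give the critics radius $28$. Their classes then contain $r$, so their errors
vanish by Lemma~\ref{lem:inner}, as do $c_k$ and $d_k$. We may take
$B=34(1+3N)$. Give the actor radius $4(B+7)$, so that its class contains every
pair bounded by $B+1$. If $|f_k|\le B+o(1)$ in probability, then the same holds
for $f_k^\sharp$, and $\app_k=0$ with probability tending to one. As $\app_k$ is
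bounded, Lemma~\ref{lem:inner} gives $\epsilon_{k+1}\to0$. The measure
$\nu_k\pi_0$ is fixed and has full support, so $|f_{k+1}|\le B+o(1)$. Induction
from $f_0=0$ completes the proof.
\end{proof}

\end{document}
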